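# Universal Consistency and Sharp Stopping Rules for Nearest Neighbor Self-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-training algorithm selects unlabeled points, labels them with its current fit and adds them to its sample. We ask how long this can continue when nothing is assumed about the population, and answer the question for the nearest neighbor rule. If the pseudo-labels are unbiased for the current fit, as soft and sampled labels are, self-training is consistent for every distribution, uniformly over all iterations. This holds under any adaptive selection with bounded density ratio, although the share of genuine labels tends to zero. For hard pseudo-labels and sufficiently large fixed dimension, universal consistency holds if and only if the number of pseudo-labels is at most a constant multiple of the number of genuine labels. Beyond that budget, the error on a noiseless problem can be arbitrarily close to one. For unbiased labels and Lipschitz regression functions we also prove an anytime-valid rate, and show that its worst-case exponent must be exponentially small in the dimension.

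**Keywords:** Self-Training, Reciprocal Learning, Universal Consistency, Nearest Neighbors, Stopping Rules, Adaptively Selected Data

## 1 Introduction

Fifty years ago, Stone (1977) showed that learning requires no assumption on the population: averaging the labels of nearby sample points is consistent for every distribution. His theorem does require genuine labels. Since Scudder (1965), learners have also been trained on labels of their own making, and such pseudo-labels can outnumber the genuine ones by any factor.

This practice, called self-training, is a central example of *reciprocal learning* (Rodemann et al., 2024), in which the fitted model changes the sample it is next fitted to. Rodemann and Bailie (2025) ask whether such learners generalize and when they must stop. They bound how far the sample can move in Wasserstein space. For self-training with $n$ genuine labels and $T$ pseudo-labels, their distortion bound is proportional to $1-(1-1/n)^T$, which vanishes only if $T=o(n)$.

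This leaves open the regime in which pseudo-labels dominate. There, almost every label is computed from labels that were themselves computed, through chains of unbounded length. Does a guarantee that holds for every population have to expire? We show that the answer depends on whether the learner rounds its predictions before reusing them.

## 2 Outline

We study self-training with the nearest neighbor rule and prove two main results.

* **Unbiased pseudo-labels need no stopping rule for consistency** (Theorem 4). For every distribution, the largest error over the entire infinite run tends to zero as $n\to\infty$.
* **Hard pseudo-labels need one** (Theorem 8). Every budget $T=O(n)$ is universally consistent. In sufficiently large fixed dimension, no other budget is.

Our analysis traces a prediction back through the pseudo-labels to a genuine label. This defines a random walk, and the task is to show that it ends near its starting point. Stone's argument loses a constant factor at each step, so it cannot handle unboundedly many steps. The loss is real. We construct distributions in which light clusters of points form relays that carry one label across most of the space.

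The main new idea is a barrier argument. In Euclidean space, relays that cross a given distance quickly can operate only during a bounded amount of logarithmic time. We set up many barriers that recede as the walk goes back in time, so that each tests a given distance at a different time. The relays cannot serve all of them, and a typical barrier holds with probability bounded away from zero. A relay therefore transmits only a fraction of its signal. Rounding restores the signal at each step, which is why hard labels fail.

Section 3 reviews related work and Section 4 defines the algorithm. Section 5 contains the results, Section 6 an example and Section 7 a discussion. The proofs are in Appendix A.

## 3 Related Work

The bounds of Rodemann and Bailie (2025) cover many sample-adapting algorithms built on empirical risk minimization. Their data-dependent bound holds at every iteration, but does not predict whether the error stays small. Wei et al. (2021) show that self-training can improve a classifier under an expansion assumption on the population. Arazo et al. (2020) study confirmation bias in pseudo-labeling empirically. We treat one nonparametric learner and make no assumption on the population. We know of no earlier universal consistency theorem for self-training that is uniform in the number of pseudo-labels.

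### 3.1 Connections to Nearest Neighbor Theory

Devroye et al. (1996) and Györfi et al. (2002) present the classical theory. Dasgupta (2012) and Dasgupta and So (2024) study nearest neighbors with adaptively chosen inputs and genuine labels. Aldous (2018) lets uniformly scattered points in the plane inherit the color of their nearest predecessor and analyzes their lines of descent. We borrow the idea of following ancestors. For uniform points, typical step lengths form a geometric series. For a general distribution they need not, and this is the difficulty we address.

Random walk representations also underlie label propagation (Zhu et al., 2003), which can degenerate as the number of unlabeled points grows (Nadler et al., 2009). We handle adaptive selection by a coupling in the spirit of Haghtalab et al. (2021).

### 3.2 Connections to Model Collapse

Gerstgrasser et al. (2024), Dey and Donoho (2024) and Barzilai and Shamir (2025) show that accumulating data can prevent collapse in regular parametric models. With sampled labels, Theorem 4 is a distribution-free, nonparametric counterpart. Amin et al. (2026) and Wang and Zhang (2026) study realizable classes of finite VC dimension when genuine labels keep arriving among synthetic ones. Dmitriev et al. (2025) study replayed labels in online learning. In our setting no genuine label arrives after the initial sample.

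## 4 Nearest Neighbor Self-Training

Let $\mathbb P$ be the law of a feature vector in $\mathbb R^d$, with marginal $\mu_0$, and a label $Y\in[0,1]$. We avoid distance ties by the textbook device of appending an independent uniform coordinate to each feature vector (Györfi et al., 2002, Chapter 6). Thus $X$ takes values in $\mathbb R^D$, where $D=d+1$, and has law $\mu=\mu_0\otimes\mathrm{Unif}[0,1]$. The regression function $\eta(x)=\mathbb E[Y\mid X=x]$ is unaffected.

For binary labels, $\mathscr R(g)=\mathbb P(g(X)\ne Y)$ is the risk of a classifier $g$, and $\mathscr R^*$ is its infimum over all classifiers. We write $B(x,r)$ for a closed Euclidean ball.

**Definition 1 (Self-Training).** Fix integers $1\le k_t\le t$ and start from $(X_1,Y_1),\dots,(X_n,Y_n)$ drawn i.i.d. from $\mathbb P$. At sample size $t\ge n$, let $N_t(x)$ be the set of indices of the $k_t$ nearest neighbors of $x$ among $X_1,\dots,X_t$, and fit
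$$\hat\eta_t(x)=\frac1{k_t}\sum_{i\in N_t(x)}Y_i,\qquad \hat g_t(x)=\mathbf 1\{\hat\eta_t(x)>1/2\}.$$
Then select a point $X_{t+1}$, give it a pseudo-label $Y_{t+1}\in[0,1]$, and add the pair to the sample.

The pseudo-labels are *unbiased* if $Y_{t+1}$ has conditional mean $\hat\eta_t(X_{t+1})$ given $X_{t+1}$ and the current sample. Examples are *soft* labels, which equal $\hat\eta_t(X_{t+1})$, and *sampled* labels, which are Bernoulli variables with this mean. The pseudo-labels are *hard* if $Y_{t+1}=\hat g_t(X_{t+1})$.

**Definition 2 (Ancestral Walk).** Fix the sequence $X_1,X_2,\dots$. From a state $(z,t)$ with $t\ge n$, the walk draws $I$ uniformly from $N_t(z)$ and moves to $(X_I,I-1)$. It stops when it draws an index $I_*\le n$. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over these draws.

For soft labels, $\hat\eta_t(x)=\mathbf E[Y_{I_*}]$ for the walk started at $(x,t)$.

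## 5 Can Self-Training Generalize Forever?

We assume two conditions throughout. Both concern choices made by the practitioner. Write $u_t=k_t/t$.

**Condition 1 (Number of Neighbors).** The sequence $k_t$ is nondecreasing, there are $a\in(0,1)$ and $A\ge1$ with $k_t\le A(t/s)^ak_s$ for all $s\le t$, and
$$\omega_n:=\sum_{j\ge0}\sqrt{\frac{\log(2^jn)}{k_{2^jn}}}\longrightarrow0.$$

This holds for $k_t=\lceil t^a\rceil$ with any $a\in(0,1)$, in which case $\omega_n=O(\sqrt{\log n/k_n})$. It also holds for nondecreasing $k_t$ of order $(\log t)^4$.

**Condition 2 (Bounded Selection).** For some $\kappa\ge1$, the conditional law of $X_{t+1}$ given the current sample has a density with respect to $\mu$ that takes values in $[1/\kappa,\kappa]$.

Condition 2 holds if fresh unlabeled candidates are accepted with probabilities in $[1/\kappa,1]$. These probabilities may depend in any way on the candidate and on all earlier features and labels.

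To measure the scale at which $n$ observations resolve $\mu$ near $x$, let $R_n(x)$ be the smallest $R\in\{2^j:j\in\mathbb Z\}$ such that
$$\mu\big(B(x,16^{-s}R)\big)\ge 8\kappa^2A\,u_n\,16^{-2Ds}\quad\text{for all integers }s\ge0,$$
and let $R_n(x)=\infty$ if there is none. Our key lemma confines the walk to this scale, however many steps it takes.

**Lemma 3 (Localization).** *There are $C,\theta>0$ and $n_0$, not depending on $\mathbb P$, such that for $n\ge n_0$ the following holds with probability at least $1-1/n$. For $\mu$-almost every $x$, every $t\ge n$ and every $K\ge1$, the walk started at $(x,t)$ satisfies*
$$\mathbf P\big(\|X_{I_*}-x\|>KR_n(x)\big)\le CK^{-\theta}.$$

### 5.1 Anytime-Valid Guarantees for Unbiased Pseudo-Labels

**Theorem 4 (Anytime-Valid Universal Consistency).** *With unbiased pseudo-labels, for every $d$ and every $\mathbb P$,*
$$\mathbb E\int\sup_{t\ge n}|\hat\eta_t(x)-\eta(x)|\,\mathrm d\mu(x)\longrightarrow0\qquad(n\to\infty),$$
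*uniformly over the selection and labeling rules. In particular, if the genuine labels are binary, then $\mathbb E\sup_{t\ge n}\mathscr R(\hat g_t)\to\mathscr R^*$.*

Since the supremum is inside the expectation, the theorem covers every stopping rule, even one chosen with hindsight to do the most harm. It also controls the quantity on which Rodemann and Bailie (2025) base their bounds.

**Corollary 5 (Distortion of the Sample).** *Suppose the features are bounded, the genuine labels are binary, $\kappa=1$, and the pseudo-labels are sampled. Let $\hat{\mathbb P}_t$ be the empirical distribution of the first $t$ pairs. Then $\sup_{t\ge n}W_1(\hat{\mathbb P}_t,\mathbb P)\to0$ in probability, where $W_1$ is the 1-Wasserstein distance.*

Hence, for any loss that is uniformly Lipschitz in the data, every model fitted to this sample has a generalization gap that vanishes uniformly over all iterations. Rates require regularity of $\eta$, but none of $\mu_0$.

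**Theorem 6 (Anytime-Valid Error Bound).** *Let the features lie in $[0,1]^d$, let $\eta$ be $L$-Lipschitz, and let the pseudo-labels be unbiased. There are $C,\gamma>0$ and $n_0$, not depending on $\mathbb P$, such that for $n\ge n_0$, with probability at least $1-1/n$,*
$$\int\sup_{t\ge n}|\hat\eta_t-\eta|\,\mathrm d\mu\le C\,(L\,u_n^{\gamma}+\omega_n).$$
*If $\mu_0(B(x,r))\ge c_1r^d$ for all $r\le1$ and all $x$ in the support, one can take $\gamma=1/D$, with $C$ depending also on $c_1$.*

Without pseudo-labels, the exponent $1/D$ is available for every $\mu_0$ on the cube. The next result shows that self-training can lose almost all of it.

**Proposition 7 (The Price of Never Stopping).** *Let $d$ be sufficiently large in terms of $\kappa$, $A$ and $a$. There is $c>0$ such that for every large $n$, some $\mathbb P$ with features in $[0,1]^d$, $Y=\eta(X)$ and $1$-Lipschitz $\eta$ has the following property. With soft labels and probability at least $1-1/n$,*
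$$\int|\hat\eta_t-\eta|\,\mathrm d\mu\ge c\,u_n^{\exp(-d/200)}\quad\text{for all sufficiently large }t.$$

### 5.2 A Sharp Stopping Rule for Hard Pseudo-Labels

**Theorem 8 (Budget for Hard Labels).** *Let the genuine labels be binary and the pseudo-labels hard. Let $T_n$ be a sequence of nonnegative integers.*

*(a) If $T_n=O(n)$, then $\mathbb E\max_{n\le t\le n+T_n}\mathscr R(\hat g_t)\to\mathscr R^*$ for every $d$ and every $\mathbb P$.*

*(b) There is $d_0=O(\log(2\kappa A))$ with the following property. If $d\ge d_0$ and $T_n/n$ is unbounded, then for every $\epsilon>0$ there is a compactly supported $\mathbb P$ with $\mathscr R^*=0$ such that, for infinitely many $n$ and every selection rule satisfying Condition 2, with probability at least $1-1/n$,*
$$\mathscr R(\hat g_t)\ge1-\epsilon\quad\text{for all }t\ge n+T_n.$$

In part (b) the distribution does not change with $n$, the genuine labels are noiseless, and the new features may be i.i.d. A class of probability at most $\epsilon$ nevertheless takes over the whole space. On the same distribution, Theorem 4 shows that sampling each pseudo-label instead of rounding it makes the risk vanish uniformly in time.

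## 6 Example: Stopping Rules for Confidence-Based Selection

Rodemann and Bailie (2025) illustrate their bounds by predicting pipeline failure from two features in $[0,1]^2$. With logistic regression and $10{,}000$ genuine labels, they certify a generalization gap of at most $0.2$ for up to $239$ pseudo-labels.

Consider the same task with $k_t=\lceil t^{2/5}\rceil$ neighbors. Accept a candidate $x$ if $\hat\eta_t(x)\notin[0.05,0.95]$, and otherwise accept it with probability $0.1$. Then Condition 2 holds with $\kappa=10$.

With soft or sampled labels, every stopping rule is consistent. If $\eta$ is Lipschitz and the features have a density bounded below on the square, Theorem 6 bounds the excess risk by $O(n^{-1/5}\sqrt{\log n})$ at all iterations simultaneously. With hard labels, Theorem 8 guarantees consistency for any fixed number of pseudo-labels per genuine label. These statements identify orders of magnitude and are not numerical certificates.

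## 7 Discussion and Outlook

For nearest neighbors, a vanishing share of genuine labels is compatible with universal consistency, and so is bounded adaptive selection. Rounding the pseudo-labels is what forces the learner to stop. Our results concern the harm self-training can do. They do not show that it improves on the initial fit.

Three questions remain. First, we have not optimized $d_0$ and do not know the smallest dimension in which hard labels fail. Second, Condition 1 excludes keeping the number of neighbors constant forever.

Third, the proof of Theorem 4 uses the appended coordinate for more than tie-breaking in one place, Lemma 11(b). If the coordinate is omitted and $\mu_0$ gives no mass to spheres, that statement is immediate for continuous $\eta$. It also holds for every $\eta$ when $\mu_0$ has a density, since then $R_n(x)$ has order $u_n^{1/d}$ almost everywhere. Without the appended coordinate, we leave open the case of singular $\mu_0$ and discontinuous $\eta$.

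## Appendix A. Proofs

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $d,\kappa,A,a$. We take $n$ large. The threshold may depend on these parameters, on the sequence $k_t$ and on other parameters fixed in a proof, but never on $\mathbb P$. Put $c_0=4\kappa^2$.

*Octave* $j$ is the range of sample sizes $[2^jn,2^{j+1}n)$, and $w_j$ is the $j$th term of $\omega_n$. Condition 1 gives
$$u_t\le A(s/t)^{1-a}u_s\qquad(s\le t).\tag{1}$$

Let $r_t(z)$ be the distance from $z$ to its $k_t$th nearest neighbor among $X_1,\dots,X_t$, and let $B_t(z)=B(z,r_t(z))$. Spheres are $\mu$-null, and the law of $(X_1,\dots,X_t)$ is absolutely continuous with respect to $\mu^t$. So, almost surely, $B_t(z)$ contains exactly $k_t$ of the first $t$ points, both for $z=X_{t+1}$ and for $\mu$-almost every $z$. We consider only such $z$.

### A.1 Preliminary Lemmas

Let $\xi_i$ be $Y_i$ minus its conditional mean given $X_i$ and the first $i-1$ pairs.

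**Lemma 9 (Regular Samples).** *There is $C_1=C_1(d,\kappa)$ such that, with $b_t=C_1\log\max\{t,n\}$, the following event $\mathcal G$ has probability at least $1-1/n$. For all $0\le s<t$,*
$$\frac{(t-s)\mu(B)}{c_0}-b_t\le\#\{s<i\le t:X_i\in B\}\le c_0(t-s)\mu(B)+b_t\tag{2}$$
*whenever $B$ is a ball, a symmetric difference of two balls, or a product of a ball in $\mathbb R^d$ and an interval. Moreover, for all $t\ge n$ and all balls $B$,*
$$\Big|\sum_{i\le t}\xi_i\mathbf 1_B(X_i)\Big|\le\sqrt{b_t\,t\mu(B)}+b_t.\tag{3}$$

*Proof.* Realize the process by rejection sampling from i.i.d. proposals $(\tilde X_j,V_j)\sim\mu\otimes\mathrm{Unif}[0,\kappa]$. A proposal is accepted if $V_j$ is at most the current selection density at $\tilde X_j$. This density is $1$ for the first $n$ points. Every proposal with $V_j\le1/\kappa$ is accepted.

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. For a class of VC dimension $V$ and $\ell$ i.i.d. draws, with probability at least $1-\delta$, every set in the class with probability $q$ contains between $\ell q/2-\beta$ and $2\ell q+\beta$ draws, where $\beta=O(V\log(2\ell)+\log(1/\delta))$.

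Apply this to the sets $B\times[0,\kappa]$ and $B\times[0,1/\kappa]$, allowing also $B=\mathbb R^D$. Do so on every block $(j,j']$ of proposals, with $\delta=1/(4nj'^3)$. The total failure probability is below $1/(2n)$, and $\beta=C\log\max\{j',n\}$.

Suppose the block producing $X_{s+1},\dots,X_t$ has length $\ell$. Counting the proposals that are always accepted gives
$$t-s\le\ell\le2\kappa^2(t-s+\beta).$$
The case $s=0$ shows that $\beta\le C\log\max\{t,n\}$. The count in (2) lies between $\ell\mu(B)/(2\kappa^2)-\beta$ and $2\ell\mu(B)+\beta$, which proves (2).

For each $t$ there are at most $t^C$ fixed balls such that every ball $B$ has $\mu(B\triangle B')\le1/t$ for one of them, $B'$ (Haussler, 1995). For fixed $B'$, the sum in (3) is a martingale with increments bounded by one and total conditional variance at most $v=\kappa t\mu(B')$. Its absolute value exceeds $\sqrt{2vy}+y$ with probability at most $2e^{-y}$ (Freedman, 1975). Take $y=C\log t$ and a union bound over $B'$ and $t\ge n$, at a cost of $1/(2n)$. By (2), replacing $B'$ with $B$ changes the sum by at most $C\log t$. Enlarging $C_1$ proves (3). ∎

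All statements below about the realized sample are made on $\mathcal G$. In octave $j$ we have $b_t/k_t\le2C_1w_j^2$, which tends to zero uniformly in $j$. By (2), a ball of mass at least $2c_0u_t$ contains at least $k_t$ of the first $t$ points, and
$$u_t/(2c_0)\le\mu(B_t(z))\le2c_0u_t.\tag{4}$$
Applying (2) again, the index $I$ drawn at state $(z,t)$ satisfies, for $0\le s<s'\le t$,
$$\frac{s'-s}{2c_0^2\,t}-\frac{b_t}{k_t}\le\mathbf P(s<I\le s')\le2c_0^2\,\frac{s'-s}t+\frac{b_t}{k_t}.\tag{5}$$
In particular, for each fixed $M\ge2$ and large $n$,
$$\mathbf P(I\le t/M)\ge1/(8c_0^2M).\tag{6}$$
Taking $M=2$ shows that *the expected number of states in any one octave is at most $16c_0^2$.*

**Lemma 10 (Ancestral Representation).** *With unbiased pseudo-labels, the walk from $(x,t)$ satisfies*
$$|\hat\eta_t(x)-\mathbf E\,\eta(X_{I_*})|\le C\omega_n,\qquad\mathbf P(I_*\in E)\le C\sqrt{|E|/k_n}+C\omega_n$$
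*for every $E\subseteq\{1,\dots,n\}$.*

*Proof.* We have $Y_i=\eta(X_i)+\xi_i$ for $i\le n$ and $Y_i=\hat\eta_{i-1}(X_i)+\xi_i$ for $i>n$. Unrolling the recursion gives
$$\hat\eta_t(x)=\mathbf E\,\eta(X_{I_*})+\mathbf E\sum_{(z,s)}\frac1{k_s}\sum_{i\in N_s(z)}\xi_i,$$
where the outer sum runs over the states from which the walk steps. By (3) and (4), a state in octave $j$ contributes at most $Cw_j$ in absolute value. Summing over octaves proves the first claim.

By (5), the probability of stopping in $E$ from a state in octave $j$ is at most
$$\min\{|E|/k_n,\ C2^{-j}+Cw_j\}\le C\sqrt{2^{-j}|E|/k_n}+Cw_j.$$
Summing again proves the second. ∎

For fixed $K\ge1$ and $\epsilon>0$, define
$$E_n(x)=\{i\le n:\|X_i-x\|\le KR_n(x),\ |\eta(X_i)-\eta(x)|>\epsilon\}.$$

**Lemma 11 (Typical Points).** *(a) If $r$ is an integer power of two, the points with $R_n>r$ in any cube of side $r$ have mass at most $Cu_n$.*

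*(b) If $X\sim\mu$ is independent of the initial sample, then $R_n(X)\to0$ and $|E_n(X)|/k_n\to0$ in probability.*

*Proof.* (a) If $R_n(x)>r$, then $\mu(B(x,16^{-s}r))<Cu_n16^{-2Ds}$ for some $s\ge0$. For each $s$, divide the cube into at most $C16^{Ds}$ pieces of diameter at most $16^{-s}r$. A piece containing such an $x$ has mass below $Cu_n16^{-2Ds}$. Now sum over the pieces and over $s$.

(b) Finitely many cubes of a given side cover all but an arbitrarily small mass. So (a) and $u_n\to0$ give $R_n(X)\to0$.

We next show that $\mu(B(X,KR_n(X)))/u_n$ is bounded in probability. Fix $V>0$ and put $v=Vu_n/(6K)^{d+1}$. Call a dyadic cube $Q\subset\mathbb R^d$ of side $\ell(Q)$ *heavy* if $\ell(Q)\mu_0(Q)>v$. Heavy cubes have side greater than $v$, so each contains a minimal heavy cube. The minimal ones are disjoint. Summing a geometric series over their ancestors gives
$$\sum_{Q\text{ heavy}}\frac1{\ell(Q)}\le2\sum_{Q\text{ minimal}}\frac1{\ell(Q)}\le2\sum_{Q\text{ minimal}}\frac{\mu_0(Q)}v\le\frac2v.$$

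Suppose $R_n(x)=2r\le1$ and $\mu(B(x,2Kr))>Vu_n$. This ball has height $4Kr$ in the appended coordinate, and its projection to $\mathbb R^d$ meets at most $(6K)^d$ dyadic cubes of side $r$. One of these is therefore heavy. The points $x$ associated in this way with a given heavy cube of side $r$ lie in at most $CK^d/r$ cubes of side $r$ in $\mathbb R^D$. By (a), they have mass at most $CK^du_n/r$. Summing over all heavy cubes gives at most $CK^{2d+1}/V$, which proves boundedness in probability.

Finally, with $B_x=B(x,KR_n(x))$,
$$\frac{\mathbb E|E_n(x)|}{k_n}\le\frac{\mu(B_x)}{\epsilon u_n}\cdot\frac1{\mu(B_x)}\int_{B_x}|\eta-\eta(x)|\,\mathrm d\mu.$$
For $\mu$-almost every $x$, the average on the right tends to zero with the radius, by the Lebesgue–Besicovitch differentiation theorem (Mattila, 1995, Corollary 2.14). Hence the right side, evaluated at $X$, tends to zero in probability. Markov's inequality, applied conditionally on $X$, finishes the proof. ∎

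### A.2 Proof of Lemma 3

We must bound the probability that the walk from $(x,t)$ ends outside $B(x,KR)$, where we may assume $R=R_n(x)<\infty$.

**Step 1: Few points allow long steps.** We claim that every ball $Q$ of radius $\rho/2$ satisfies
$$\sum_{i>n:\ X_i\in Q,\ r_{i-1}(X_i)>\rho}\frac1{k_{i-1}}\le C.\tag{7}$$
For an index $i$ in this sum, $Q$ contains fewer than $k_{i-1}$ earlier points, so $\mu(Q)<2c_0u_{i-1}$. Group the indices by the octave of $i-1$. By (2), group $j$ contributes at most $2c_0\mu(Q)/u_{2^jn}+Cw_j$.

If $\mu(Q)>0$ and the sum is nonempty, there is a last nonempty group $j^*$, and $\mu(Q)\le2c_0Au_{2^{j^*}n}$. By (1), $\mu(Q)/u_{2^jn}\le C2^{-(1-a)(j^*-j)}$ for $j\le j^*$. In every case, summing over $j$ proves (7).

**Step 2: Each distance is crossed quickly in only a few epochs.** Fix an integer $M$ with $M^{1-a}\ge16^{2D}$ and put $p=1/(8c_0^2M)$. A state $(z,t')$ is in *epoch* $s\ge0$ if $M^sn\le t'<M^{s+1}n$. The final state of the walk is assigned to epoch $-1$. By (6), each step leaves the current epoch with probability at least $p$.

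In epoch $s$, (1) and the definition of $R$ give $\mu(B(x,16^{-s}R))\ge2c_0u_{t'}$, and so $r_{t'}(x)\le16^{-s}R$. Since $r_{t'}$ is $1$-Lipschitz, a step from $z$ to $z'$ taken in this epoch satisfies
$$\|z'-x\|\le2\|z-x\|+16^{-s}R.\tag{8}$$

For $\rho\ge16^{-s}R$, consider the probability that some step taken in epoch $s$ lands outside $B(x,4\rho)$. Let $\delta(\rho,s)$ be its supremum over starting states in epoch $s$ with position in $B(x,\rho)$. If there are no such states, or if $\rho<16^{-s}R$, put $\delta(\rho,s)=0$. We claim that, for every $\rho$,
$$\delta(\rho,s)\le1-p,\qquad\sum_{s\ge0}\delta(\rho,s)\le C_2,\tag{9}$$
where $C_2$ depends only on $d,\kappa,A,a$. The first step lands in $B(x,3\rho)$ by (8), and it leaves the epoch with probability at least $p$. This proves the first bound.

For the second, number the states $0,1,2,\dots$, with step $m$ leaving state $m$, and consider the first exit from $B(x,4\rho)$. The steps from state $1$ up to this exit have total length greater than $\rho$. Since $\sum_{m\ge1}1/(2m^2)<1$, one of them, say step $m$, has length greater than $\rho/(2m^2)$. So state $m$ is $(X_i,i-1)$, lies in epoch $s$, and has
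$$i\in\mathcal I_m:=\{i>n:X_i\in B(x,4\rho),\ r_{i-1}(X_i)>\rho/(2m^2)\}.$$
State $m-1$ is still in epoch $s$ with probability at most $(1-p)^{m-1}$. From there, a given index $i$ is drawn with probability at most $1/k_{i-1}$. Hence
$$\delta(\rho,s)\le\sum_{m\ge1}(1-p)^{m-1}\sum_{i\in\mathcal I_m:\ i-1\text{ in epoch }s}\frac1{k_{i-1}}.$$
The sets $\mathcal I_m$ do not depend on $s$. Cover $B(x,4\rho)$ by $Cm^{2D}$ balls of radius $\rho/(4m^2)$ and apply (7) to each. Summing over $s$ gives at most $C\sum_m(1-p)^{m-1}m^{2D}$, which proves (9).

**Step 3: Barriers.** For $h\in\mathbb Z$, put $\rho_{h,s}=4^{h-s}R$. A state in epoch $s$ is *inside barrier $h$* if its position lies in $B(x,\rho_{h,s})$. A step taken in epoch $s$ *breaks* barrier $h$ if it lands outside $B(x,4\rho_{h,s})$. Note that $4\rho_{h,s}=\rho_{h,s-1}$.

*Claim.* Let $\mathcal S$ be a block of $4S$ consecutive nonnegative epochs, and let $h_0\ge-\min\mathcal S$. Suppose the walk starts in $\mathcal S$ inside barrier $h_0$. Then, with probability at least $1-e^{-cS}$, its first state after leaving $\mathcal S$ is inside barrier $h_0+2S$.

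To prove this, note that $\rho_{h,s}\ge16^{-s}R$ for all $h\ge h_0$ and $s\in\mathcal S$. Put
$$\Lambda_h=\sum_{s\in\mathcal S}\delta(\rho_{h,s},s).$$
Start anywhere in $\mathcal S$ inside barrier $h$. As long as this barrier is unbroken, the walk enters each new epoch inside it. By the Markov property and the first bound in (9), it remains unbroken throughout $\mathcal S$ with probability at least
$$\prod_{s\in\mathcal S}\big(1-\delta(\rho_{h,s},s)\big)\ge e^{-\Lambda_h/p}.$$

If it is first broken in epoch $s$, then (8) puts the new position within $9\rho_{h,s}\le\rho_{h+2,s}$ of $x$. The walk is then inside barrier $h+2$, and we restart the argument. The claim can thus fail only if the $S$ barriers $h\in\mathcal H:=\{h_0,h_0+2,\dots,h_0+2S-2\}$ are broken in succession.

Distinct pairs $(h,s)\in\mathcal H\times\mathcal S$ give distinct pairs $(\rho_{h,s},s)$, and at most $6S$ different radii occur. The second bound in (9) therefore gives $\sum_{h\in\mathcal H}\Lambda_h\le6C_2S$. By the strong Markov property and Jensen's inequality, the failure probability is at most
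$$\prod_{h\in\mathcal H}\big(1-e^{-\Lambda_h/p}\big)\le\exp\Big(-\sum_{h\in\mathcal H}e^{-\Lambda_h/p}\Big)\le\exp\big(-Se^{-6C_2/p}\big).$$
This proves the claim.

**Step 4: Chaining the blocks.** Fix an integer $S\ge1$ and put $S_i=2^iS$. For $i\ge0$, apply the claim to the epochs $[4S_i,8S_i)$ with $h_0=-4S_i$. On success, the walk leaves this block inside barrier $-2S_i$, and so satisfies the starting requirement of every lower block. For the last block, $[0,4S)$, use $h_0=0$.

The initial position $x$ is inside every barrier. So, except with probability at most
$$e^{-cS}+\sum_{i\ge0}e^{-c2^iS}\le Ce^{-cS},$$
the walk ends within $\rho_{2S,-1}=4\cdot16^SR$ of $x$. For $K\ge64$, take $S=\lfloor\log_{16}(K/4)\rfloor$. Smaller $K$ are covered by enlarging $C$. ∎

### A.3 Proofs of Theorem 4 and Corollary 5

We first prove consistency uniformly in $t$. Fix $K$ and $\epsilon$. If $|\eta(X_{I_*})-\eta(x)|>\epsilon$, then either $X_{I_*}\notin B(x,KR_n(x))$ or $I_*\in E_n(x)$. Lemmas 3 and 10 therefore give, on $\mathcal G$,
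$$\sup_{t\ge n}|\hat\eta_t(x)-\eta(x)|\le\epsilon+CK^{-\theta}+C\sqrt{|E_n(x)|/k_n}+C\omega_n.$$
The right side depends on the data only through the initial sample, and the left side is at most one. By Lemma 11(b) and bounded convergence, the upper limit of the expected integral is at most $\epsilon+CK^{-\theta}$, uniformly over the selection and labeling rules. Let $\epsilon\to0$ and $K\to\infty$. The classification statement follows from $\mathscr R(\hat g_t)-\mathscr R^*\le2\int|\hat\eta_t-\eta|\,\mathrm d\mu$.

For the corollary, let $f$ be $1$-Lipschitz on the bounded sample space and vanish at a fixed point. For $i>n$, the conditional mean of $f(X_i,Y_i)$ given the past differs from $\int f\,\mathrm d\mathbb P$ by at most $\int|\hat\eta_{i-1}-\eta|\,\mathrm d\mu$. For $i\le n$ there is no difference. By Azuma's inequality and a union bound, the average of the first $t$ centered terms tends to zero in probability, uniformly in $t\ge n$. The class of these $f$ is totally bounded in the supremum norm, so the convergence is uniform in $f$. Theorem 4 and Kantorovich–Rubinstein duality complete the proof. ∎

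### A.4 Proof of Theorem 6

By Lemma 10, the error at $x$ is at most $L\,\mathbf E\|X_{I_*}-x\|+C\omega_n$. Let $r\le1$ be a power of two within a factor of two of $u_n^{1/(2D)}$. By Lemma 11(a), the set $\{R_n>r\}$ has mass at most $Cu_nr^{-D}\le C\sqrt{u_n}$. Outside it, Lemma 3 with $K=r^{-1/2}$ gives $\mathbf E\|X_{I_*}-x\|\le r^{1/2}+Cr^{\theta/2}$ for every $t$. This proves the bound with $\gamma=\min\{\theta,1\}/(4D)$.

Under the additional assumption, (4) gives $r_t(z)\le Cu_t^{1/D}$ on the support. Summing step lengths over octaves and using (1),
$$\mathbf E\|X_{I_*}-x\|\le C\sum_{j\ge0}u_{2^jn}^{1/D}\le Cu_n^{1/D}.\qquad∎$$

### A.5 Proof of Theorem 8(a)

We show that hard labels are consistent when $T_n=O(n)$. Fix $\epsilon>0$. Split the indices in $(n,n+T_n+1]$ into $m$ consecutive, possibly empty, intervals of length at most $\epsilon n/(4c_0^2)$, with $m$ independent of $n$. By (5), each interval supplies at most a fraction $\epsilon$ of any neighbor set.

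Define $E_n$ with $K=3^{m+1}$. Consider $x$ with $R=R_n(x)<\infty$, $|E_n(x)|\le\epsilon k_n$ and $\eta(x)\ge1/2+5\epsilon$. We prove by induction on $j=1,\dots,m$ that $\hat\eta_t(z)>1/2$ whenever $t+1$ is in interval $j$ and $\|z-x\|\le3^{m+1-j}R$.

By (8), the neighbors of $z$ lie within $3^{m+2-j}R\le KR$ of $x$. Those from earlier intervals have label $1$ by the induction hypothesis. Genuine neighbors outside $E_n(x)$ have $\eta(X_i)\ge1/2+4\epsilon$. The remaining neighbors number at most $2\epsilon k_t$. By (3) at sample size $n$, together with (4), the total noise of the genuine neighbors is $o(k_t)$, uniformly. Thus
$$\hat\eta_t(z)\ge(1-2\epsilon)(1/2+4\epsilon)-o(1)\ge1/2+2\epsilon-o(1),$$
which completes the induction. The case $\eta(x)\le1/2-5\epsilon$ is symmetric.

The excess risk is the integral of $|2\eta-1|$ over the set where $\hat g_t$ differs from the Bayes classifier. On $\mathcal G$ it is therefore at most
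$$10\epsilon+\mu\{x:R_n(x)=\infty\text{ or }|E_n(x)|>\epsilon k_n\}$$
for all $t\le n+T_n$. Apply Lemma 11(b) and let $\epsilon\to0$. ∎

### A.6 A Tree of Relays

Both lower bounds use the following construction. Let $\lambda\ge2$ be an integer with $\lambda^6\le e^{(d-1)/26}$.

There is a set $\mathcal W$ of $\lambda^6$ unit vectors in $\mathbb R^{d-1}$ with pairwise distances at least $1.2$. Indeed, choose normalized sign vectors greedily, discarding those whose inner product with a chosen vector exceeds $0.28$. By Hoeffding's inequality, each choice discards at most a fraction $e^{-(d-1)/26}$ of all sign vectors.

**The tree.** Call the last coordinate of $\mathbb R^d$ vertical. The root is at the origin and is the only *hub* of generation $0$. For $j=0,\dots,J-1$, each hub $h$ of generation $j$ and each $w\in\mathcal W$ give a vertical *chain* of generation $j$, with six vertices
$$h+3^{-j}(w,i/4),\qquad i=0,\dots,5.$$
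The parent of the bottom vertex is $h$. The parent of every other vertex is the one below it. The top vertex is a hub of generation $j+1$. The tree lies in $B(0,3)$.

Let $|v|\le6J$ be the depth of a vertex $v$ and $\ell_v$ its distance to its parent. For the root, put $\ell_v=1$. If $v'$ is the parent of $v$, then $1/4\le\ell_v/\ell_{v'}\le4/3$. We need the following property.

**(G)** *All other vertices are at distance at least $\ell_v/4$ from $v$. If $v$ is not the root, every other vertex at distance less than $1.2\ell_v$ is its parent or lies above it on its chain.*

To check (G), note that chains of generation $j$ are horizontally at least $1.2\cdot3^{-j}$ apart. For chains with a common hub this is the choice of $\mathcal W$. For the others it follows by induction, since $3\cdot1.2-2\ge1.2$.

Now let $v$ lie on a chain of generation $j$, and measure distances in units of $3^{-j}$.

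* Chains of generation $j+1$ are horizontally at least $1/3$ from $v$, and lie at least $5/4$ above the bottom of its chain.
* Later generations lie at least $5/12$ above the top of its chain.
* The hub from which its chain starts is at horizontal distance $1$. The other vertices on that hub's chain are at distance at least $\sqrt{1+(3/4)^2}=5/4$.
* All other earlier vertices are at distance greater than $2$.

Since $1.2\ell_v$ equals $1.2$ for a bottom vertex and $0.3$ otherwise, (G) follows.

Put $W_J=\sum_v\lambda^{-|v|}/\ell_v$. The root contributes $1$, and the chains of generation $j$ contribute $3^j(\lambda^5+4\sum_{i=0}^4\lambda^i)$. Hence $3^J\le W_J\le C_\lambda3^J$.

**Planting the tree.** Given $n$, take a ball in $\mathbb R^d$ of radius at most one and $\mu_0$-mass $m$. Dilate the tree by
$$\sigma=16c_0Au_nW_J/m,$$
which we require to be at most a tenth of the radius, and put its root at the center. From now on $\ell_v$ denotes the dilated length. The *cell* of $v$ is the ball of radius $\min_{v'}\ell_{v'}/100$ around $v$, and its *tube* is the cell times $[0,1]$. We say that the tree is *planted* if the cells have masses $m_v$ with
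$$m_v\ell_v=16c_0Au_n\lambda^{-|v|}.\tag{10}$$
These masses sum to $m$, and the root receives the fraction $1/W_J$.

Let $\tau_j$ be the first $t\ge n$ with $u_t\le\lambda^{-j}u_n$, so that $\tau_0=n$. Put $H=\lceil(A\lambda)^{1/(1-a)}\rceil$. From (1) and the monotonicity of $k_t$,
$$u_t\le A\lambda^{-j}u_n\ \ (t\ge\tau_j),\qquad u_{\tau_j}\ge\tfrac12\lambda^{-j}u_n,\qquad\frac\lambda2\le\frac{\tau_{j+1}}{\tau_j}\le H.\tag{11}$$
An index $i$ is *settled* if $X_i$ is in the root tube, or if $X_i$ is in the tube of another vertex $v$ and $i>\tau_{|v|-1}$.

**Lemma 12 (Relays).** *Let $z$ be in the tube of a vertex $v$ of a planted tree. For large $n$, with a threshold independent of $J$, the following hold on $\mathcal G$.*

*(a) If $t\ge\tau_{|v|}$, all neighbors of $z$ are in the tube of $v$.*

*(b) If $v$ is not the root and $t\ge\tau_{|v|-1}$, all but a fraction $500c_0^2A/\lambda$ of $N_t(z)$ are settled indices in the tubes of $v$ and its parent.*

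*Proof.* If $z$ has a neighbor outside its tube, then $r_t(z)\ge0.23\ell_v$ by (G). The ball $B_t(z)$ then contains a section of its own tube of length $\ell_v/5$. By (4),
$$m_v\ell_v\le10c_0u_t.\tag{12}$$
For $t\ge\tau_{|v|}$ this contradicts (10) and (11), which proves (a).

For (b), let $v'$ be the parent. The ball $B(z,1.15\ell_v)$ contains a section of the tube of $v'$ of length $\ell_v/2$, since $1.02^2+0.5^2<1.15^2$. Its mass is therefore at least $m_{v'}\ell_{v'}/8\ge2c_0u_t$. Thus $r_t(z)\le1.15\ell_v$. By (G), every neighbor lies in the tube of $v$, of $v'$, or of one of at most five vertices above $v$ on its chain. In each tube, the neighbors lie in a section of length at most $2.3\ell_v$.

Let $y\in\{v,v'\}$ not be the root. The relevant section of its tube has mass at most $4m_y\ell_y$. By (11), $\tau_{|y|-1}\le2\lambda^{|y|-1}k_t/u_n$. So (2) and (10) bound the number of unsettled indices there by $128c_0^2Ak_t/\lambda+b_t$.

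The cells above $v$ on its chain have total mass at most $4m_v\sum_{i\ge1}\lambda^{-i}\le8m_v/\lambda$. If their tubes contain any neighbor, then (12) holds, and (2) bounds the number of such neighbors by $240c_0^2k_t/\lambda+5b_t$.

The exceptional fraction is thus at most $496c_0^2A/\lambda+7b_t/k_t$, which proves (b). ∎

### A.7 Proof of Theorem 8(b)

We construct one distribution that defeats the given budgets infinitely often. Take $\lambda=\lceil1001c_0^2A\rceil$ and $d_0=\lceil1+156\log\lambda\rceil$. The exceptional fraction in Lemma 12(b) is then below $1/2$.

We build $\mu_0$ in stages, starting from the unit ball as a single cell of mass one. At stage $l\ge1$, choose $J_l\ge1$ with $3^{-J_l}\le2^{-l}\epsilon$. Then choose $n_l>n_{l-1}$ with $T_{n_l}\ge H^{6J_l}n_l$. Since $T_n/n$ is unbounded and $u_n\to0$, we can take $n_l$ so large that Lemma 12 applies and the dilation $\sigma$ is at most a tenth of the radius in each of the finitely many current cells.

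Plant a tree with parameters $J_l$ and $n_l$ in every current cell. The cells of these trees, with the masses (10), form the next stage. The nested cells define a compactly supported probability measure $\mu_0$ that gives each cell its prescribed mass.

Let $Y=1$ if the feature vector lies in a root cell of some stage, and $Y=0$ otherwise. Then $\mathscr R^*=0$ and $\mathbb P(Y=1)\le\sum_l1/W_{J_l}\le\epsilon$.

Fix $n=n_l$, work on $\mathcal G$, and consider the trees of stage $l$. We show by induction on $i$ that every settled index has label $1$.

* A settled genuine point lies in a root tube, so its label is $1$.
* A pseudo-labeled point in a root tube has only settled neighbors, by Lemma 12(a).
* Any other settled point has a strict majority of settled neighbors, by Lemma 12(b).

Lemma 12 now gives $\hat g_t=1$ almost everywhere for all $t\ge\tau_{6J_l}$. Since $\tau_{6J_l}\le H^{6J_l}n\le T_n$, we obtain $\mathscr R(\hat g_t)\ge1-\epsilon$ for all $t\ge n+T_n$. ∎

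### A.8 Proof of Proposition 7

We show that soft labels lose very little signal at each relay when $d$ is large. Take $\lambda=\lfloor e^{(d-1)/156}\rfloor$. Plant one tree, of total mass one, in the ball inscribed in $[0,1]^d$, with the mass of each cell placed at its vertex. Choose the largest $J$ for which $\sigma\le1/20$. Then $\sigma\ge c$ and $J\le\log(1/u_n)$.

Let $Y=\eta(X)$, where $\eta$ is the positive part of $\sigma$ minus the distance from the feature vector to the root. This function is $1$-Lipschitz. It equals $\sigma$ at the root and zero at every other vertex.

Start the walk in the tube of a vertex $v$ other than the root, at a sample size of at least $\tau_{|v|-1}$. Say that it *fails* if, before reaching a settled index of the parent, it draws an index that is settled in neither tube. Below, $C'$ denotes constants that depend on $\kappa,A,a$ but not on $d$.

At a state with $t\ge\tau_{|v|}$, Lemma 12(a) and (5) bound the probability of failing by $2c_0^2\tau_{|v|-1}/t+b_t/k_t$. Summing over octaves and using (11) gives at most $C'/\lambda+C\omega_n$.

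The range $[\tau_{|v|-1},\tau_{|v|})$ meets at most $C'\log\lambda$ octaves. In that range each step fails with probability at most $C'/\lambda$, by Lemma 12(b).

For large $n$, the total failure probability is thus at most $q=C'(\log\lambda)/\lambda$. For large $d$ we have $12q\le e^{-d/200}$.

A walk that does not fail reaches a settled index of the parent, because its indices decrease and the settled indices of $v$ exceed $n$. Once in the root tube it stays there, by Lemma 12(a). Consequently, for all $t\ge\tau_{6J}$ and $\mu$-almost every $x$,
$$\hat\eta_t(x)=\mathbf E[Y_{I_*}]\ge\sigma(1-q)^{6J}\ge\sigma e^{-12qJ}\ge c\,u_n^{\exp(-d/200)}.$$
Since $\eta=0$ on a set of mass $1-1/W_J\ge2/3$, the proposition follows. ∎
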